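# The cost of never looking back: Sharp recovery thresholds for greedy pursuit of sparse in levels signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Matching Pursuit (OMP) never discards a selected index, yet for sparse vectors it has the same guarantees, up to constants, as algorithms that do. Adcock, Brugiapaglia and King-Roskamp asked whether OMP can be extended with such guarantees to vectors that are sparse in $r$ levels, and what the best extension is. We answer both questions. For deterministic pursuits that never discard an index and select fewer than $K+1$ times the local sparsity in each level, the optimal restricted isometry threshold is $r^{-1/(2K)}$, up to absolute constants. Under a fixed isometry constant, overselection by a factor of order $\log r$ is necessary and sufficient, whatever the local sparsities. It is attained in linearly many iterations by charging a price that grows exponentially as a level fills. The previously proposed algorithm needs a factor of order $r$, while a constant factor suffices once indices may be replaced. The guarantees for priced pursuit extend to every matroid. For general structured sparsity models, we show that polynomial overselection can be unavoidable.

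## 1. Introduction

Greedy decoders recover a structured vector $x\in\mathbb C^N$ from $y=Ax+e\in\mathbb C^m$ by searching for its support. Some, such as Iterative Hard Thresholding (IHT) and CoSaMP, revise the support at every step. Others, such as OMP, only enlarge it. For $s$-sparse vectors this difference affects only constants: Zhang [22] showed that OMP succeeds in $O(s)$ iterations under a restricted isometry condition of order $O(s)$.

This paper shows that the difference is real in the *sparsity in levels* model [2, 6], and determines its size. In this model the indices are split into $r$ levels, and $x$ has at most $s_k$ nonzero entries in level $k$.

### 1.1 Motivations

Measurements designed for this model are nearly isometric only on vectors that respect the local sparsities up to some factor. A greedy decoder must therefore control how many indices it selects in each level, and not only in total.

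Adcock, Brugiapaglia and King-Roskamp [1] proved that the levels versions IHTL and CoSaMPL of IHT and CoSaMP succeed under an isometry condition independent of $r$. Weighted $\ell^1$ minimization, in contrast, needs a constant of order $r^{-1/2}$. They also proposed OMP in Levels (OMPL), which runs OMP and closes each level when it is full. They left open whether OMP admits a comparable guarantee, and whether OMPL is its best generalization.

The difficulty is that large coefficients can create false correlations in other levels. This can recur at every scale of magnitude, so that a level fills with mistakes before its own coefficients become visible.

### 1.2 Contributions

Call the *load* of an index set the largest ratio between its size in a level and the local sparsity of that level. Our main result, Corollary 5.3, is that the best isometry threshold for deterministic forward selection with load below $K+1$ satisfies
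$$\tfrac1{23}\,r^{-1/(2K)}\le\delta^*(r,K)\le 3\,r^{-1/(2K)}.$$
The left inequality comes from a new algorithm (Theorem 5.1). The right one holds for every selection rule that sees the correlations and the Gram columns of the selected indices, whatever its running time (Theorem 5.2).

For a fixed isometry constant this gives three regimes.

- OMPL needs load of order at least $r$, even with arbitrary fixed weights (Proposition 5.7).
- The optimal load for forward selection is of order $\log r$. A priced version of OMP attains it in $O(s)$ iterations, with error bounds of the same form as those of IHTL (Theorem 5.4 and Corollary 5.6).
- Constant load suffices, again in $O(s)$ iterations, if a full level may replace its smallest entry (Theorem 5.5).

Logarithmic load also suffices for every matroid (Theorem 5.8), but not for every structured sparsity model (Theorem 5.9).

### 1.3 Previous work

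The levels model and its isometry property come from [2, 6]. Thresholding algorithms for general unions of subspaces are analyzed in [5, 7]. We know of no earlier guarantee for forward selection under a constant isometry condition in levels with load sublinear in $r$.

For regression under a matroid constraint, Chen, Feldman and Karbasi [8] and Fujii [12] obtain a constant fraction of the optimal explained variance. The approximation ratio of the standard greedy algorithm is studied in [20, 21]. Such ratios do not give exact recovery. For submodular objectives, a union of $\lceil\log_2(1/\varepsilon)\rceil$ independent sets gives relative error $\varepsilon$ [11]. Our loads do not depend on a target accuracy.

Several ingredients have earlier sources. Selection by gain per unit cost appears in structured OMP [14], and stagewise selection in [9]. Exponential prices are classical in online load balancing [3] and have been used for submodular maximization [13]. Supermodular potentials for online problems are developed in [16]. Our lower bound follows the elimination scheme of Azar, Naor and Rom [4]; the work lies in realizing it with a single nearly orthogonal matrix. Replacement steps for OMP go back to [15, 19], and the swap score that we use is Fujii's [12].

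### 1.4 Outline

Sections 2 and 3 recall the sparse and levels settings. Section 4 defines the algorithms and Section 5 states the results. Section 6 contains the proofs, and Section 7 lists open problems.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_j$ for the coordinate vectors, and $P_S$ for the coordinate projection onto $S$. The columns of $A$ indexed by $S$ form $A_S$. Given $y$, let $x^S$ minimize $\|y-Az\|$ over vectors supported in $S$, and let
$$c^S=A^*(y-Ax^S)$$
be the vector of residual correlations. It vanishes on $S$. Logarithms are natural, and $\asymp$ denotes equality up to absolute constant factors.

## 2. Preliminaries: Sparse case

OMP starts from $S=\emptyset$ and repeatedly adds an index maximizing $|c^S_j|$. Let $\delta_s$ be the least $\delta$ such that
$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2 \tag{2.1}$$
for all $s$-sparse $z$. The following result is our point of comparison, although it is not used in the proofs.

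**Theorem 2.1** (Zhang [22]). *If $\delta_{31s}\le1/3$ and $x$ is $s$-sparse, then $30s$ iterations of OMP give $\|x-\hat x\|\le C\|e\|$ for an absolute constant $C$.*

## 3. Compressed sensing for sparse in levels vectors

Let $0=M_0<M_1<\dots<M_r=N$. The *levels* are $I_k=\{M_{k-1}+1,\dots,M_k\}$. The *local sparsities* $\mathbf s=(s_1,\dots,s_r)$ are positive integers with sum $s$.

**Definition 3.1.** The *load* of an index set is
$$\ell(S)=\max_k\frac{|S\cap I_k|}{s_k}.$$
The set $\Sigma_{\mathbf s,\mathbf M}$ consists of the vectors whose support has load at most $1$. The *restricted isometry constant in levels* $\delta_{K\mathbf s,\mathbf M}$ is the least $\delta$ for which (2.1) holds whenever $\ell(\operatorname{supp}z)\le K$.

The load is subadditive. For vectors that are not sparse we use the weights $w_i=\sqrt{s/s_k}$, $i\in I_k$, and set
$$\|x\|_{\ell^1_w}=\sum_iw_i|x_i|,\qquad \sigma_{\mathbf s,\mathbf M}(x)=\min_{z\in\Sigma_{\mathbf s,\mathbf M}}\|x-z\|_{\ell^1_w}.$$
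By [1, Section 5], under $\delta_{6\mathbf s,\mathbf M}<1/\sqrt3$ the iterates of IHTL satisfy
$$\|x-\hat x\|\le C\Big(\frac{\sigma_{\mathbf s,\mathbf M}(x)}{\sqrt s}+\|e\|\Big),\qquad \|x-\hat x\|_{\ell^1_w}\le C\sqrt r\,\big(\sigma_{\mathbf s,\mathbf M}(x)+\sqrt s\,\|e\|\big), \tag{3.1}$$
up to terms that decay geometrically with the iteration count.

## 4. Levels-based algorithm definitions

A lower bound for greedy selection must restrict access to $A$, since a rule that reads all of $A$ could first run IHTL. We use the following class.

**Definition 4.1.** A *forward pursuit* is given the sparsity model, $\|y\|$, $A^*y$ and the column norms of $A$. It selects indices one at a time, and on selecting $j$ it receives $A^*A\mathbf e_j$. It outputs a vector supported on the selected set. Its *load* is the load of that set. Its computations are unrestricted.

These data determine all the vectors $x^S$ and $c^S$ along the way, the residual norms, and the distance of every column from the span of the selected ones. The class thus contains OMP, OMPL, orthogonal least squares, and their weighted and stagewise variants.

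We replace the closing of full levels by a rising price. For $b>1$ define
$$\Phi(t)=\int_0^tb^{\lfloor u\rfloor}\,du,\qquad \Gamma(S)=\sum_{k=1}^r\omega_k\,\Phi\Big(\frac{|S\cap I_k|}{s_k}\Big),\qquad \omega_k=\frac1{2r}+\frac{s_k}{2s}. \tag{4.1}$$
Note that $\sum_k\omega_k=1$. We call $\Gamma(S)$ the *cost* of $S$. The *price* of $j\notin S$ is $p_j(S)=\Gamma(S\cup\{j\})-\Gamma(S)$, that is,
$$p_j(S)=\frac{\omega_k}{s_k}\,b^{\lfloor|S\cap I_k|/s_k\rfloor},\qquad j\in I_k.$$
*Priced OMP* selects the best squared correlation per unit price.

> **Function** $\hat x=\mathrm{POMP}(A,y,\mathbf s,\mathbf M,\kappa)$
>
> **Initialization:** $b=1+1/(8\kappa)$ and $S=\emptyset$.
>
> **Iterate:** While $\Gamma(S)\le8\kappa$ and $c^S\ne0$, add to $S$ an index $j\notin S$ maximizing $|c^S_j|^2/p_j(S)$.
>
> **Output:** $\hat x=x^S$.

*Stagewise priced OMP* keeps the correlations fixed within a stage, while the prices continue to rise.

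> **Function** $\hat x=\mathrm{SPOMP}(A,y,\mathbf s,\mathbf M,K)$
>
> **Initialization:** $b=(2r)^{1/K}$, $S=\emptyset$ and $\tau=\max_j|(A^*y)_j|^2/p_j(\emptyset)$.
>
> **Iterate:** While $c^S\ne0$, perform the following stage.
> 1. Set $c=c^S$.
> 2. While some $j\notin S$ has $|c_j|^2\ge\tau p_j(S)$, pick one. If $\ell(S\cup\{j\})\ge K+1$, terminate the algorithm. Otherwise add $j$ to $S$.
> 3. Halve $\tau$.
>
> **Output:** $\hat x=x^S$.

If $c^S\neq0$, some later stage is nonempty, so SPOMP terminates. A run of empty stages can be skipped in one step. Both POMP and SPOMP are forward pursuits. *OMPL with replacement* is not, since it discards indices.

> **Function** $\hat x=\mathrm{OMPLR}(A,y,\mathbf s,\mathbf M,K,\beta,\bar n)$
>
> **Initialization:** $S=\emptyset$.
>
> **Iterate** at most $\bar n$ times:
> 1. Call level $k$ *full* if $|S\cap I_k|=Ks_k$. Set $m_k=\min_{i\in S\cap I_k}|x^S_i|$ for full levels, and $m_k=0$ otherwise.
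> 2. Give $j\in I_k\setminus S$ the score $|c^S_j|^2-\beta^2m_k^2$. Stop if no score is positive.
> 3. Add an index of largest score. If its level $k$ was full, remove an index attaining $m_k$.
>
> **Output:** $\hat x=x^S$.

## 5. Main results

Throughout, $K$, $h$ and $q$ are positive integers. We begin with the two halves of the threshold.

**Theorem 5.1.** *Let $\delta=\frac1{16}(2r)^{-1/(2K)}$ and suppose that $\delta_{(K+2)\mathbf s,\mathbf M}\le\delta$. For all $x\in\Sigma_{\mathbf s,\mathbf M}$ and $e\in\mathbb C^m$, SPOMP applied to $y=Ax+e$ has load less than $K+1$ and satisfies*
$$\|x-\hat x\|\le2\|e\|/\delta .$$

Call a real matrix *$\delta$-orthogonal* if it has unit columns and $\|A^*A-I\|\le\delta$. Such a matrix has isometry constants at most $\delta$ of every order.

**Theorem 5.2.** *Suppose that $r\ge q^h$ and $|I_k|\ge(2h+2)s_k$ for all $k$. Consider either of the following cases:*

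*(a) all $s_k=1$, $q\ge5$, $\delta=2q^{-1/2}$ and $L=1+h$;*

*(b) $\mathbf s$ is arbitrary, $q>625$ is even, $\delta=5q^{-1/4}$ and $L=1+h/2$.*

*For every deterministic forward pursuit there are a $\delta$-orthogonal $A$ and an $x\in\Sigma_{\mathbf s,\mathbf M}$ such that, given $y=Ax$, the pursuit fails to recover $x$ or has load at least $L$.*

*In case (a), suppose also that $|I_k|\ge2h^4r$ for all $k$. Then every randomized forward pursuit of load at most $K$ fails on some such pair $(A,x)$ with probability at least $1/(2q)-K/h$.*

Say that $(K,\delta)$ is *achievable* for $(\mathbf s,\mathbf M)$ if some deterministic forward pursuit of load less than $K+1$ recovers every $x\in\Sigma_{\mathbf s,\mathbf M}$ from $Ax$ whenever $\delta_{(K+2)\mathbf s,\mathbf M}\le\delta$. Let $\delta^*(r,K)$ be the supremum of the $\delta<1$ for which $(K,\delta)$ is achievable for all models with $r$ levels.

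**Corollary 5.3** (Sharp threshold). *For all $r$ and $K$,*
$$\tfrac1{23}\,r^{-1/(2K)}\le\delta^*(r,K)\le3\,r^{-1/(2K)}.$$
*Moreover, fix any $(\mathbf s,\mathbf M)$ with $|I_k|\ge2(1+\log r)s_k$ for all $k$, and let $0<\delta\le1/32$. The least $K$ for which $(K,\delta)$ is achievable satisfies*
$$K\asymp1+\frac{\log r}{\log(1/\delta)}.$$

The next two theorems allow any isometry constant below one. For $0<\delta<1$ write
$$\alpha=1-\delta,\qquad\beta=1+\delta,\qquad\kappa=\beta/\alpha .$$

**Theorem 5.4.** *Let $K=\lceil9\kappa\log(2r+1)\rceil+1$ and suppose that $\delta_{(K+1)\mathbf s,\mathbf M}\le\delta$. For every $y$, POMP stops after at most $16\kappa s+1$ iterations, has load at most $K$, and satisfies*
$$\|y-A\hat x\|\le\min_{z\in\Sigma_{\mathbf s,\mathbf M}}\|y-Az\|. \tag{5.1}$$

**Theorem 5.5.** *Let $K=\lceil2\kappa^2\rceil$ and suppose that $\delta_{(K+1)\mathbf s,\mathbf M}\le\delta$. For every $y$, OMPLR with $\bar n=\lfloor8\kappa s\rfloor+1$ satisfies (5.1).*

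**Corollary 5.6.** *Apply Theorem 5.4 or Theorem 5.5 with $2\mathbf s$ in place of $\mathbf s$. Then (3.1) holds for all $x\in\mathbb C^N$ and $e\in\mathbb C^m$, with $C$ depending only on $\delta$.*

It is essential that the prices move. Given fixed $\pi_1,\dots,\pi_r>0$, consider the pursuit that maximizes $|c_j^S|^2/\pi_k$ over the indices $j$ in levels $k$ with $|S\cap I_k|<Ks_k$. For $\pi_k=1$ this is the OMPL algorithm of [1] with input $K\mathbf s$.

**Proposition 5.7.** *If $r>4K+1$ and $|I_k|>Ks_k$ for all $k$, this pursuit fails for some $x\in\Sigma_{\mathbf s,\mathbf M}$ and some $\delta$-orthogonal $A$ with $\delta=2\sqrt{K/(r-1)}$.*

We finally turn to other models. For a matroid of rank $s$ on $\{1,\dots,N\}$ without loops, let $\ell(S)$ be the least number of independent sets covering $S$. Define the model and the isometry constants from this load, as in Definition 3.1. Let $\nu_i(S)$ be the least number of elements whose removal from $S$ leaves load at most $i$, and set
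$$\Gamma(S)=\frac1s\sum_{i\ge0}\lambda_i\,\nu_i(S),\qquad\lambda_0=1,\quad\lambda_i=b^i-b^{i-1}\ \ (i\ge1). \tag{5.2}$$

**Theorem 5.8.** *Theorems 5.1 and 5.4 hold for every such matroid, with the cost (5.2) and with $r$ replaced by $s$. The prices can be computed in polynomial time from an independence oracle.*

Theorem 5.2(a) concerns a matroid of rank $r$, so this dependence on the rank is optimal. Some assumption on the model is needed.

**Theorem 5.9.** *Let $q>625$ be even, $\delta=5q^{-1/4}$ and $h\ge2$. There is a family $\mathcal F$ of supports of size $s=2(q-1)h^3$, in dimension $N\le s^3$, with the following property. For every deterministic forward pursuit there are a $\delta$-orthogonal $A$ and an $x$ with support in $\mathcal F$ such that the pursuit fails, or selects a set that cannot be covered by fewer than $h/4$ members of $\mathcal F$.*

### 5.1 Discussion

The table compares the decoders. Constants in the last two rows depend on $\delta$.

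| Decoder | Order of the isometry condition | Admissible constant |
|---|---|---|
| Weighted $\ell^1$ minimization [1] | $2\mathbf s$ | of order $r^{-1/2}$ |
| IHTL, CoSaMPL [1] | $6\mathbf s$, $8\mathbf s$ | an absolute constant |
| OMPL with input $K\mathbf s$ | any | below $2\sqrt{K/(r-1)}$ |
| Best forward pursuit of load $<K+1$ | $(K+2)\mathbf s$ | of order $r^{-1/(2K)}$ |
| POMP | $O(\log r)\,\mathbf s$ | any $\delta<1$ |
| OMPLR | $O(1)\,\mathbf s$ | any $\delta<1$ |

For $K=1$ the best forward pursuit scales like weighted $\ell^1$ minimization. Each further unit of load improves the exponent, whereas for OMPL it improves at most the prefactor. When the levels are wavelet scales, $r=O(\log N)$, and the load of POMP is $O(\log\log N)$. For $r=1$, a guarantee of this kind is already provided by Theorem 2.1; our concern is the dependence on $r$.

The matrices in the lower bounds are square, but this is not essential. One may take a direct sum with a wide matrix having the required isometry property, and distribute its columns among the levels. A pursuit for the enlarged problem yields one for the original problem.

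Theorems 5.2 and 5.9 are worst-case statements about exact recovery, and their signals have entries of very different sizes. They rule out every guarantee that implies exact recovery, including (3.1) and (5.1). They do not describe typical random signals.

## 6. Proofs

### 6.1 Outline

The positive results compare two quantities. The isometry condition bounds the cost of the wrong selections by a multiple of the price of the true support. The exponential form of the cost bounds that price by $1+(b-1)\Gamma(F)$, where $F$ is the set of wrong selections. Together these bound $\Gamma(F)$, and hence the load.

For the lower bound, we construct a problem on $q$ levels that makes any pursuit waste selections in one of them. We then repeat it on the damaged levels at a smaller scale, hiding each round until the previous one is over.

### 6.2 Preliminary lemmas

The function $\Phi$ satisfies
$$\Phi(t+1)=1+b\Phi(t),\qquad\Phi(t)\ge t,\qquad\Phi(K)\ge b^{K-1},\qquad b^t\le1+(b-1)\Phi(t). \tag{6.1}$$
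The last inequality holds because its right side is the piecewise linear interpolant of the convex function $b^t$ at the integers.

**Lemma 6.1.** *The cost (4.1) has the following properties.*

*(i) For $j\notin S$, the price $p_j(S)$ is at least $1/(2s)$ and is nondecreasing in $S$.*

*(ii) If $\ell(T)\le1$, then $\Gamma(S\cup T)\le1+b\,\Gamma(S)$.*

*(iii) $\Phi(\ell(S))\le2r\,\Gamma(S)$.*

*Proof.* Part (i) follows from the formula for the price and $\omega_k\ge s_k/(2s)$. Part (ii) follows from the first identity in (6.1) and $\sum_k\omega_k=1$. Part (iii) follows from $\omega_k\ge1/(2r)$. ∎

**Lemma 6.2.** *Let $S$ be built by adding one index at a time, let $\ell(T)\le1$, and put $F=S\setminus T$. The prices paid for the indices of $F$ sum to at least $\Gamma(F)$. Moreover, there are $\bar p_i>0$, $i\in T$, such that $p_i(S')\le\bar p_i$ for every set $S'\not\ni i$ occurring in the process, and*
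$$\bar P:=\sum_{i\in T}\bar p_i\le1+(b-1)\Gamma(F).$$

*Proof.* Building $F$ alone, in the same order, costs $\Gamma(F)$. By Lemma 6.1(i), the actual prices are no smaller.

List $T$ as $i_1,i_2,\dots$, starting with its selected elements in order of selection. Put $\bar p_{i_l}=p_{i_l}(F\cup\{i_1,\dots,i_{l-1}\})$. Every $S'\not\ni i_l$ in the process is contained in this set, so $p_{i_l}(S')\le\bar p_{i_l}$. The sum telescopes to $\Gamma(F\cup T)-\Gamma(F)$, and Lemma 6.1(ii) applies. ∎

**Lemma 6.3.** *For $a>0$ and finitely many $\bar p_i>0$ and $z_i\ne0$, let*
$$\varphi(\tau)=\sum_i\big(2\sqrt{\tau\bar p_i}\,|z_i|-a|z_i|^2\big)_+ .$$
*Suppose that $R_0\ge\dots\ge R_n>0$, and that $\tau_t\ge0$ and $R_t\le\varphi(\tau_t)$ for $t<n$. Then these $\tau_t$ are positive and*
$$\sum_{t<n}\frac{R_t-R_{t+1}}{\tau_t}\le\frac4a\sum_i\bar p_i .$$

*Proof.* Positivity follows from $\varphi(0)=0$. For $\tau>0$, the differences $R_t-R_{t+1}$ with $\tau_t\le\tau$ sum to at most $R_{t_0}$, where $t_0$ is the first such $t$. Since $\varphi$ is nondecreasing, $R_{t_0}\le\varphi(\tau)$.

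Writing $1/\tau_t=\int_{\tau_t}^\infty\tau^{-2}d\tau$, we find that the sum in the statement is at most $\int_0^\infty\varphi(\tau)\tau^{-2}d\tau$. The $i$th term of $\varphi$ is positive for $\tau>a^2|z_i|^2/(4\bar p_i)$. It contributes $8\bar p_i/a-4\bar p_i/a$ to the integral. ∎

### 6.3 Proving Theorem 5.1 on SPOMP

The load bound holds by construction. Let $T=\operatorname{supp}x$ and note that $\delta^2=1/(256b)$. Let $S_n$ be the set at the start of stage $n$, let $\tau_n=2^{-n}\tau_0$ be its threshold, and put $E_n=\|P_{S_n^c}x\|^2$. We include all negative $n$, with $S_n=\emptyset$. These stages would select nothing, by the choice of $\tau_0$.

Suppose first that some stage has $\delta\sqrt{E_n}\le\sqrt{1+\delta}\,\|e\|$. Residuals do not increase, so
$$\|y-A\hat x\|\le\|AP_{S_n^c}x+e\|\le(1/\delta+2)\|e\|.$$
The same bound on $\|y-A\hat x\|$ holds if the algorithm ends with $c^S=0$, since $\hat x$ is then a global least-squares solution. In both cases the isometry condition gives
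$$\|x-\hat x\|\le\frac{1/\delta+3}{\sqrt{1-\delta}}\,\|e\|\le\frac{2\|e\|}\delta .$$

It remains to exclude the case in which the load test terminates the algorithm in a stage $n^*$, and $\sqrt{1+\delta}\,\|e\|<\delta\sqrt{E_n}$ for all $n\le n^*$. Count the rejected index as selected, and call the resulting set $S$. Then $\ell(S)=K+1$, so $F=S\setminus T$ has load at least $K$. Lemma 6.1(iii) and (6.1) give
$$\Gamma(F)\ge\frac{b^{K-1}}{2r}=\frac1b . \tag{6.2}$$

*The correlations approximate the missing coefficients.* Fix $n\le n^*$ and put $U=(S\cup T)\setminus S_n$. Let $\Pi$ project onto the orthogonal complement of the range of $A_{S_n}$. We have $\ell(S\cup T)\le K+2$ and $\|\Pi A_Uv\|=\min_u\|A_Uv+A_{S_n}u\|$. Hence the eigenvalues of $A_U^*\Pi A_U$ lie in $[1-\delta,1+\delta]$.

On $U$, the vector $c^{S_n}$ equals $A_U^*\Pi A_Ux_U+A_U^*\Pi e$. Therefore $d^{(n)}=P_U(c^{S_n}-x)$ satisfies
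$$\|d^{(n)}\|\le\delta\sqrt{E_n}+\sqrt{1+\delta}\,\|e\|\le2\delta\sqrt{E_n}. \tag{6.3}$$

*The wrong indices are cheap.* An index $j\in F$ selected in stage $n$ has price at most $|d^{(n)}_j|^2/\tau_n$. By Lemma 6.2 and (6.3),
$$\Gamma(F)\le4\delta^2Z,\qquad Z:=\sum_{n\le n^*}\frac{E_n}{\tau_n}<\infty . \tag{6.4}$$

*The missing energy decays.* Take $\bar p_i$ from Lemma 6.2. If $n<n^*$ and $i\in T\setminus S_{n+1}$, then $|c^{S_n}_i|^2<\tau_n\bar p_i$. Thus either $|x_i|^2\le4\tau_n\bar p_i$ or $|x_i|\le2|d_i^{(n)}|$. It follows that
$$E_{n+1}\le\sum_{i\in T:\ |x_i|^2\le4\tau_n\bar p_i}|x_i|^2+16\delta^2E_n .$$
Divide by $\tau_{n+1}=\tau_n/2$ and sum over $n<n^*$. Since $\sum_{n:\tau_n\ge a}1/\tau_n\le2/a$ for $a>0$, we obtain $Z\le16\bar P+32\delta^2Z$, and so $Z\le32\bar P$.

Now (6.4) and Lemma 6.2 give
$$\Gamma(F)\le128\delta^2\bar P\le\frac{1+(b-1)\Gamma(F)}{2b}.$$
Hence $\Gamma(F)\le1/(b+1)$, contradicting (6.2). ∎

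### 6.4 Proving Theorems 5.4 and 5.5 on POMP and OMPLR

Fix $z\in\Sigma_{\mathbf s,\mathbf M}$ with support $T$, and put $R(S)=\|y-Ax^S\|^2-\|y-Az\|^2$. We must show that $R(S)\le0$ at termination. If $\ell(S)\le K$, then
$$\begin{aligned}R(S)&=2\operatorname{Re}\langle c^S,z-x^S\rangle-\|A(z-x^S)\|^2\\&\le\sum_{i\in T\setminus S}\big(2|c^S_i||z_i|-\alpha|z_i|^2\big)-\alpha\sum_{i\in S\setminus T}|x^S_i|^2 .\end{aligned} \tag{6.5}$$

*Proof of Theorem 5.4.* Let $S_0\subset\dots\subset S_n$ be the successive sets. If $n=0$, then $A^*y=0$ and the claim is clear. Otherwise $\Gamma(S_{n-1})\le8\kappa=1/(b-1)$, and Lemma 6.1(i) gives $n-1\le16\kappa s$. Lemma 6.1(iii) and (6.1) give $b^{\ell(S_{n-1})}\le2r+1$. Since $\log b\ge1/(9\kappa)$, we conclude that $\ell(S_n)\le K$.

If $c^{S_n}=0$, then (5.1) is immediate. Otherwise $\Gamma(S_n)>8\kappa$. Put $R_t=R(S_t)$ and suppose that $R_n>0$.

Let $j_t$ be the index added to $S_t$, and let $\tau_t=|c^{S_t}_{j_t}|^2/p_{j_t}(S_t)$. Adjusting the coordinate $j_t$ alone shows that
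$$R_t-R_{t+1}\ge|c^{S_t}_{j_t}|^2/\beta=\tau_t\,p_{j_t}(S_t)/\beta .$$
The greedy choice gives $|c_i^{S_t}|^2\le\tau_t\bar p_i$ for $i\in T\setminus S_t$, with $\bar p_i$ from Lemma 6.2. By (6.5), Lemma 6.3 applies with $a=\alpha$. Therefore
$$\Gamma(S_n)=\sum_{t<n}p_{j_t}(S_t)\le4\kappa\bar P\le4\kappa\big(1+(b-1)\Gamma(S_n)\big)=4\kappa+\tfrac12\Gamma(S_n).$$
This contradicts $\Gamma(S_n)>8\kappa$. ∎

*Proof of Theorem 5.5.* Consider an iteration with current set $S$, and let $\tau$ be the maximum of zero and the scores. Suppose that $j\in I_k$ is added. Change $x^S$ by putting $c_j^S/\beta$ in position $j$ and setting the removed entry, if any, to zero. Since $c^S$ vanishes on $S$, the squared residual drops by at least
$$\frac{2|c_j^S|^2}\beta-\beta\Big(\frac{|c_j^S|^2}{\beta^2}+m_k^2\Big)=\frac\tau\beta . \tag{6.6}$$

A full level contains at least $K$ times as many elements of $S\setminus T$ as of $T\setminus S$. We may therefore distribute the last sum in (6.5) so as to subtract $\alpha Km_k^2$ from the term of each $i\in(T\setminus S)\cap I_k$. For such $i$,
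$$|c_i^S|\le\sqrt\tau+\beta m_k,\qquad2\beta m_k|z_i|\le\alpha Km_k^2+\frac{\beta^2}{\alpha K}|z_i|^2\le\alpha Km_k^2+\frac\alpha2|z_i|^2 .$$
Consequently,
$$R(S)\le\sum_{i\in T}\Big(2\sqrt\tau\,|z_i|-\frac\alpha2|z_i|^2\Big)_+ .$$
If the algorithm stops early, then $\tau=0$ and $R(S)\le0$. If $R(S)>0$ after $n$ iterations, apply Lemma 6.3 with $a=\alpha/2$ and $\bar p_i=1$. Together with (6.6), it gives $n/\beta\le8s/\alpha$, so $n<\bar n$. ∎

*Proof of Corollary 5.6.* Write $\sigma=\sigma_{\mathbf s,\mathbf M}(x)$. Sort each level by decreasing $|x_i|$ and cut it into consecutive blocks of size $s_k$. Let $\Xi_i$, $i\ge0$, be the union of the $i$th blocks, and put $\Xi=\Xi_0\cup\Xi_1$. Then
$$\sum_{i\ge2}\|P_{\Xi_i}x\|\le\sum_{i\ge1}\sum_k\frac{\|P_{\Xi_i\cap I_k}x\|_{\ell^1}}{\sqrt{s_k}}=\frac\sigma{\sqrt s}.$$
By (5.1) with $z=P_\Xi x$,
$$\sqrt\alpha\,\|\hat x-P_\Xi x\|\le2\|y-AP_\Xi x\|\le2\sqrt{\beta/s}\,\sigma+2\|e\|.$$
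These two inequalities give the first bound in (3.1).

For the second, let $S$ be the final set. By the Cauchy–Schwarz inequality,
$$\|x-\hat x\|_{\ell^1_w}\le\sigma+\Big(s\sum_k\frac{|(S\cup\Xi)\cap I_k|}{s_k}\Big)^{1/2}\|\hat x-P_\Xi x\| .$$
It remains to bound $\sum_k|S\cap I_k|/s_k$ by $Cr$. For OMPLR this sum is at most $2Kr$. For POMP it is at most $4r\Gamma(S)$, because $\Phi(t)\ge t$, and Lemma 6.1(ii) gives $\Gamma(S)\le1+8\kappa b=8\kappa+2$. ∎

### 6.5 Proving Theorem 5.2 on forward pursuits

An *instance* on an index set is a quadruple $(G,x,c,Y)$, where $G$ is real symmetric with unit diagonal, $Gx=c$ and $\langle c,x\rangle=Y$. If $\|G-I\|\le\delta<1$, then $A=G^{1/2}$ is $\delta$-orthogonal, and $y=Ax$ has $A^*y=c$ and $\|y\|^2=Y$. A forward pursuit thus sees $c$, $Y$ and the selected columns of $G$. Instances on disjoint sets can be combined by direct sum.

The first lemma shows that, until half of some block has been selected, any block may still turn out to be a *decoy*, on which $x$ vanishes.

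**Lemma 6.4.** *Let $q$ and $\delta$ be as in case (a) or (b). Let $B_1,\dots,B_q$ be disjoint nonempty subsets of $\{1,\dots,N\}$, which are singletons in case (a). There are $G^0$, $c$ and $Y$, depending only on these blocks, with $\|c\|^2=q$ and $0<Y\le2q$, for which the following holds.*

*For every $f\in\{1,\dots,q\}$ and every set $Q$ containing less than half of each block, there is an instance $(G,x,c,Y)$ on $\bigcup_aB_a$ such that*

- *$\|G-I\|\le0.8\,\delta$, and $G$ agrees with $G^0$ in the columns indexed by $Q$;*
- *$x$ vanishes on $B_f$, and all its other entries are at least $1/(2\sqrt N)$.*

*Proof.* We use the identity $\|uv^{T}+vu^{T}\|=\|u\|\|v\|$ for orthogonal $u$ and $v$.

In case (a), $Q$ misses all blocks. Take $G^0=I$, $c=\mathbf 1$ and $Y=q-1$. Let $v$ be the indicator of $B_f$, and set
$$x=\mathbf 1-v,\qquad G=I+\frac{xv^T+vx^T}{q-1}.$$
Then $Gx=c$ and $\|G-I\|=(q-1)^{-1/2}\le0.8\,\delta$.

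In case (b), let $\gamma=2q^{-1/4}<0.4$ and $u_a=\mathbf 1_{B_a}/\sqrt{|B_a|}$. Pair the blocks, writing $a'$ for the partner of $a$. Set
$$G^0=I+\gamma\sum_au_au_{a'}^T,\qquad c=\sum_au_a,\qquad Y=\frac1\gamma+\frac{q-2}{1+\gamma}.$$
The matrix $G^0$ is symmetric with unit diagonal, and $\|G^0-I\|=\gamma$.

Let $\theta=|Q\cap B_{f'}|/|B_{f'}|<1/2$, and define $\eta\ge1$ by $\theta+(1-\theta)\eta=1/\gamma$. Put
$$x=P_Qu_{f'}+z_0+\frac1{1+\gamma}\sum_{a\ne f,f'}u_a,\qquad z_0=\eta P_{Q^c}u_{f'} .$$
Then $\langle u_f,x\rangle=0$ and $\langle u_{f'},x\rangle=1/\gamma$. Hence $\langle c,x\rangle=Y$ and
$$G^0x=c+(1-1/\eta)z_0 .$$

We remove the last term by changing only off-diagonal entries in rows and columns outside $Q$. Split the $q-2$ blocks other than $B_f$ and $B_{f'}$ into two equal families. Let $z_1$ and $z_2$ be the restrictions of $P_{Q^c}x$ to these families. Then
$$\|z_0\|^2=(1-\theta)\eta^2\le\frac2{\gamma^2},\qquad\|z_1\|^2,\ \|z_2\|^2\ge\frac{q-2}{4(1+\gamma)^2}\ge\frac q8=\frac2{\gamma^4}.$$
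With $\hat z_i=z_i/\|z_i\|^2$ and $\mu=\frac12(1-1/\eta)\|z_0\|^2$, define
$$D=\mu\big(\hat z_1\hat z_2^T+\hat z_2\hat z_1^T\big)-\mu\big(\hat z_0(\hat z_1+\hat z_2)^T+(\hat z_1+\hat z_2)\hat z_0^T\big).$$
The $z_i$ have disjoint supports outside $Q$, so $D$ vanishes on the diagonal and in the columns indexed by $Q$. Since $\langle\hat z_i,x\rangle=1$, we have $Dx=-2\mu\hat z_0=-(1-1/\eta)z_0$.

Finally, $\|z_0\|\le\gamma\|z_i\|$ for $i=1,2$, so $\|D\|\le\gamma^2/2+\gamma/\sqrt2\le\gamma$. Thus $G=G^0+D$ satisfies $Gx=c$ and $\|G-I\|\le2\gamma=0.8\,\delta$. ∎

The second lemma hides one instance behind two columns of another. Vectors and matrices are extended by zero outside their index sets.

**Lemma 6.5.** *Let $(G_j,x_j,c_j,Y_j)$, $1\le j\le n$, be instances on disjoint sets $V_j$, and let $\varepsilon>0$. For each $j<n$ choose distinct indices $a,a'\in\operatorname{supp}x_j$, called anchors. Let $\xi,\xi'$ be the corresponding entries of $x_j$, and set*
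$$v_j=\frac{\mathbf e_a}{2\xi}+\frac{\mathbf e_{a'}}{2\xi'},\qquad H_j=-\varepsilon\big(c_{j+1}v_j^T+v_jc_{j+1}^T\big)+\frac{\varepsilon^2Y_{j+1}}{2\xi\xi'}\big(\mathbf e_a\mathbf e_{a'}^T+\mathbf e_{a'}\mathbf e_a^T\big).$$
*Then $(G,x,c_1,Y_1)$ is an instance, where*
$$G=I+\sum_{j\le n}(G_j-P_{V_j})+\sum_{j<n}H_j,\qquad x=\sum_{j\le n}\varepsilon^{j-1}x_j .$$

*Proof.* Each $H_j$ has zero diagonal. We have $\langle v_j,x\rangle=\varepsilon^{j-1}$ and $\langle c_{j+1},x\rangle=\varepsilon^jY_{j+1}$, so
$$H_jx=-\varepsilon^jc_{j+1}-\varepsilon^{j+1}Y_{j+1}v_j+\varepsilon^{j+1}Y_{j+1}v_j=-\varepsilon^jc_{j+1}.$$
Hence $Gx=\sum_{j\le n}\varepsilon^{j-1}c_j-\sum_{j<n}\varepsilon^jc_{j+1}=c_1$, and $\langle c_1,x\rangle=Y_1$. ∎

The *link* $H_j$ affects only the columns of its anchors and of $V_{j+1}$. It depends on the next instance only through $c_{j+1}$ and $Y_{j+1}$. By the bounds in Lemma 6.4, we can fix $\varepsilon$ in advance, in terms of $N$, $h$ and $\delta$, so that $\sum_j\|H_j\|\le0.2\,\delta$ in every construction below. Since the $V_j$ are disjoint, this gives $\|G-I\|\le\delta$.

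*Proof of Theorem 5.2 for deterministic pursuits.* We build the instance while answering the pursuit, and interrupt the pursuit just before its load would reach $L$.

*Rounds.* There are $h+1$ rounds. Round $j$ has $q^{h+1-j}$ *live* levels, starting with the first $q^h$ levels. When a round is opened, each live level $k$ receives a block of $s_k$ indices that are unselected and lie in no earlier block. This is possible because fewer than $(h+1)s_k$ indices of the level are selected, and at most $hs_k$ lie in earlier blocks.

For $j\le h$, the blocks are arranged in groups of $q$ consecutive live levels. The instance of round $j$ will be the direct sum of instances from Lemma 6.4, one for each group. Round $h+1$ has a single block, on which $G_{h+1}$ is the identity and $x_{h+1}=c_{h+1}$ is the normalized indicator. Thus $c_j$ and $Y_j$ are known as soon as round $j$ is opened. We open round 1 and give $c_1$ and $Y_1$ to the pursuit.

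*Answers.* When the pursuit selects an index $i$, we proceed as follows.

1. Suppose that $i$ belongs to an undecided group and brings the selected fraction of its block to at least one half. We *decide* the group by Lemma 6.4, with this block as the decoy and with $Q$ the set of earlier selections.
2. If this decides the last group of round $j$, we choose unselected anchors in two of its non-decoy blocks. We then open round $j+1$ on the levels of the decoys of round $j$. This determines $H_j$.
3. We return column $i$ of the matrix in Lemma 6.5. Here we use $G^0$ for undecided groups, and omit the rounds and links not yet created.

No answered column changes later. Indeed, decisions preserve the columns in $Q$, and new blocks and anchors consist of unselected indices. When the pursuit stops or is interrupted, we complete the construction in the same way, choosing the remaining decoys arbitrarily. All answers are then columns of the final $G$. Each level contains at most one non-decoy block, so $x\in\Sigma_{\mathbf s,\mathbf M}$.

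*Conclusion.* Suppose that the selected set contains $\operatorname{supp}x$. Then every group was decided by step 1, so every decoy is at least half selected. In case (a) it is fully selected. The level that is live in round $h+1$ contains $h$ decoys and one block of the support. Its load is therefore at least $L$, which we had prevented.

The selected set thus misses part of the support. On this instance the uninterrupted pursuit either stops there and fails, or goes on to reach load $L$. ∎

*Proof of Theorem 5.2 for randomized pursuits.* We may assume that $K\le h$. We draw an instance at random and, by averaging, fix the random bits of the pursuit.

In each level choose distinct indices, labelled $1,\dots,h+1$, uniformly at random. The index with label $j$ is the block of that level in round $j$, if the level is live. Choose the position of each decoy uniformly in its group. In each round $j\le h$, choose a uniform group $g_j$ and take its first two non-decoy indices as anchors. All these choices are independent.

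The *$j$th auxiliary run* is the run of the pursuit on the instance consisting of rounds $1,\dots,j$ only. Let $\mathcal B$ be the event that, for some $j\le h$, this run selects an index with label greater than $j$. That run does not depend on these labels and makes at most $Kr$ selections. Hence
$$\mathbb P(\mathcal B)\le\frac{h^2Kr}{\min_k|I_k|-h}\le\frac1h .$$
Outside $\mathcal B$, the true run agrees with the $j$th auxiliary run up to and including the first selection in $g_j$.

Extend the $j$th auxiliary run by selecting the first index of each group of round $j$ that it has not visited. Let $g_j^*$ be the group of round $j$ that contains the last live level. Let $\mathcal E_j$ be the event that, in the extended run, the first selection in $g_j^*$ is its decoy and $g_j$ is not visited strictly before $g_j^*$.

The positions of $g_j$ and $g_j^*$ are uniform, independent of each other, and independent of this run, because the position of $g_j^*$ is determined by the decoy positions of later rounds. In this run, the decoy of a group of round $j$ affects only the columns of that group. The first selection in a group is thus its decoy with probability $1/q$. If round $j$ has $n$ groups, then
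$$\mathbb P(\mathcal E_j)=\frac1n\sum_{i=1}^n\frac1q\cdot\frac{n-i+1}n\ge\frac1{2q}.$$

Suppose that the true run succeeds and $\mathcal B$ does not occur. A successful run visits every $g_j^*$. Each event $\mathcal E_j$ that occurs therefore yields a selected decoy in the last live level, so at most $K-1$ of them occur. Taking expectations gives
$$\frac h{2q}\le K-1+h\,\mathbb P(\text{failure})+h\,\mathbb P(\mathcal B)\le K+h\,\mathbb P(\text{failure}),$$
as required. ∎

*Proof of Corollary 5.3.* The lower bound on $\delta^*$ follows from Theorem 5.1, since $16\sqrt2<23$. The upper bound is trivial if $r^{1/K}\le9$. Otherwise apply Theorem 5.2(a) with $h=K$ and $q=\lfloor r^{1/K}\rfloor\ge0.9\,r^{1/K}$.

For the second claim, Theorem 5.1 applies with
$$K=\Big\lceil\frac{\log(2r)}{2\log(1/(16\delta))}\Big\rceil,$$
and $\log(1/(16\delta))\ge\frac15\log(1/\delta)$. Conversely, let $q$ be the least even integer with $q\ge(5/\delta)^4$, and let $h=\lfloor\log r/\log q\rfloor$. If $h\ge1$, Theorem 5.2(b) gives $K>h/2$. Since $K\ge1$ and $\log q\asymp\log(1/\delta)$, the claim follows. ∎

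### 6.6 Proving Proposition 5.7 on OMPL

Choose $k$ minimizing $\pi_ks_k$. Let $z$ have $s_l$ entries equal to $\sqrt{\pi_l}$ in each level $l\ne k$, and vanish elsewhere. Choose $U\subset I_k$ of size $Ks_k$ and $i\in I_k\setminus U$. Set
$$v=2\sqrt{\pi_k}\,\mathbf 1_U,\qquad G=I+\frac{vz^T+zv^T}{\|z\|^2},\qquad x=z+\sqrt{\pi_k}\,\mathbf e_i .$$
Then $\|G-I\|=\|v\|/\|z\|\le2\sqrt{K/(r-1)}<1$ and $Gx=x+v$. Take $A=G^{1/2}$.

For $S\subseteq U$ we have $x^S=P_Sv$, and so
$$c^S=x+P_{U\setminus S}v-\frac{\|P_Sv\|^2}{\|z\|^2}\,z .$$
The score equals $4$ on $U\setminus S$ and is at most $1$ elsewhere. The pursuit therefore selects all of $U$ first. This closes level $k$, and $i$ is never selected. ∎

### 6.7 Proving Theorems 5.8 and 5.9 on other models

*Proof of Theorem 5.8.* The proofs of Theorems 5.1 and 5.4 use the model only through Lemma 6.1 and three facts about the load. It is monotone and subadditive, singletons have load at most $1$, and adding one index cannot take it from below an integer to above that integer. These facts hold for the matroid load. It remains to prove Lemma 6.1 for (5.2), with $r=s$.

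By the matroid union theorem [10; 18, Chapter 42], the sets of load at most $i$ are the independent sets of a matroid. Its rank function $\rho_i$ is computable in polynomial time from an independence oracle. Since $\nu_i(S)=|S|-\rho_i(S)$ and $\rho_i$ is submodular, the increments of $\nu_i$ are nonnegative and nondecreasing. Together with $\nu_0(S)=|S|$, this proves (i).

For independent $T$ we have $\nu_0(S\cup T)\le\nu_0(S)+s$, and $\nu_i(S\cup T)\le\nu_{i-1}(S)$ for $i\ge1$. Part (ii) follows from $\lambda_0+\lambda_1=b\lambda_0$ and $\lambda_{i+1}=b\lambda_i$ for $i\ge1$.

Finally, $\nu_i(S)\ge\ell(S)-i$ because singletons are independent. Hence
$$s\,\Gamma(S)\ge\sum_{i<\ell(S)}\lambda_i\,(\ell(S)-i)=\sum_{l<\ell(S)}b^l=\Phi(\ell(S)),$$
which proves (iii). ∎

*Proof of Theorem 5.9.* Let $d=2h^2$, so that $s=h(q-1)d$. Choose a prime $p$ with $hs<p\le2hs$, and note that $p>qd$. The index set is $\{1,\dots,h\}\times\{1,\dots,qd\}\times\mathbb F_p$, of size at most $4hs^2\le s^3$.

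A *path* is a sequence $(t_1,f_1,\dots,t_h,f_h)$ with $t_j\in\mathbb F_p$ and $f_j\in\{1,\dots,q\}$. Let $\psi_j$ be the polynomial over $\mathbb F_p$ with coefficient list $t_1,f_1,\dots,f_{j-1},t_j$, where $t_j$ is the constant term. Its degree is less than $2h$. Split
$$V_j=\{(j,a,\psi_j(a)):1\le a\le qd\}$$
into $q$ blocks of $d$ consecutive values of $a$, and call the $f_j$th block the decoy. The *support* of the path is the union of its non-decoy blocks. Let $\mathcal F$ be the family of these supports.

Run the deterministic construction of Section 6.5 in case (b), with $h$ rounds and one group $V_j$ in each. Interrupt the pursuit before it has selected $hs$ indices, since that many cannot be covered by fewer than $h$ supports. The $p$ choices of $t_j$ give disjoint sets $V_j$, so round $j$ can always be opened on unselected indices. The decision of that round determines $f_j$.

If the selected set contains the resulting support, it also contains at least $hd/2$ indices of the union $U$ of the decoys. Consider any other path, first differing from ours at $t_j$ or $f_j$. Its support misses $U$ in the rounds before $j$, and meets it in at most $d$ indices in round $j$. In each later round the two polynomials are distinct, so it meets $U$ in fewer than $2h$ indices.

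Every member of $\mathcal F$ thus meets $U$ in at most $d+2h^2=2d$ indices. At least $h/4$ members are needed to cover the selected set. ∎

## 7. Open problems

The exponent $1/(2K)$ is sharp for deterministic pursuits and the worst local sparsities. For large local sparsities, Theorem 5.2(b) determines the order of the optimal load but not the constant in the exponent. For randomized pursuits we have proved the $\log r$ lower bound only when all $s_k=1$. Whether randomization helps when every $s_k$ is large remains open.

Theorems 5.8 and 5.9 leave a range of models between matroids and arbitrary families of supports. It would be useful to characterize those that admit a cost as in Lemma 6.1.

Finally, our results are uniform over matrices, and we have not tested the algorithms numerically. It is natural to ask whether the factor $\log r$ is needed for multilevel Fourier sampling of wavelet coefficients [17].

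## References

1. B. Adcock, S. Brugiapaglia and M. King-Roskamp. The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees. arXiv:2006.13389, 2020.
2. B. Adcock, A. C. Hansen, C. Poon and B. Roman. Breaking the coherence barrier: A new theory for compressed sensing. *Forum Math. Sigma*, 5, 2017.
3. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.
4. Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2), 1995.
5. R. G. Baraniuk, V. Cevher, M. F. Duarte and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 56(4), 2010.
6. A. Bastounis and A. C. Hansen. On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels. *SIAM J. Imaging Sci.*, 10(1), 2017.
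7. T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inform. Theory*, 57(7), 2011.
8. L. Chen, M. Feldman and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? *ICML*, 2018.
9. D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, 58(2), 2012.
10. J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B, 1965.
11. M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
12. K. Fujii. Approximation guarantees of local search algorithms via localizability of set functions. *ICML*, 2020.
13. Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. arXiv:1007.3604, 2010.
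14. J. Huang, T. Zhang and D. Metaxas. Learning with structured sparsity. *J. Mach. Learn. Res.*, 12, 2011.
15. P. Jain, A. Tewari and I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774, 2011.
16. T. Kesselheim, M. Molinaro and S. Singla. Supermodular approximation of norms and applications. *STOC*, 2024.
17. C. Li and B. Adcock. Compressed sensing with local structure: uniform recovery guarantees for the sparsity in levels class. *Appl. Comput. Harmon. Anal.*, 46, 2019.
18. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
19. S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20, 2010.
20. J. Ward and M. Feldman. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.
21. Q. Zhang, S. Fu, S. Chen, C. Qian and D. Tao. When weak submodularity meets matroids: How does standard greedy behave? arXiv:2610.26967, 2026.
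22. T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57(9), 2011.
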